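# LONG-MEMORY RELAXING FUNCTIONS AND THE SPEED OF NEWTON'S METHOD IN A CURVED VALLEY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonmonotone line searches were designed to carry Newton's method through narrow curved valleys. We compute their speed there. Let $f=g+\|w\|^2/(2\varepsilon)$, and let $\Gamma$ be an arc of the curve $w=0$ with nonzero curvature and slope. Newton's method with step halving starts at a random point of small height on the outer wall. To the weighted arithmetic and geometric means, and to the $r$-th largest of the last $M$ function values, we assign an explicit effective memory $\tau$ that does not depend on $f$. If $\tau\to\infty$ and $\varepsilon\tau^6\to0$, the number of iterations needed to traverse $\Gamma$ is asymptotic in probability to $(32\ln^42)^{1/3}\Lambda(\varepsilon\tau)^{-1/3}$, where $\Lambda$ depends only on the valley. In this regime the ranking of the rules is therefore independent of the problem. The median is equivalent to suitably weighted means, with speed proportional to $M^{1/3}$. The maximum is the best order statistic, with speed proportional to $M^{2/3}$.

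**AMS Subject Classification:** 90C30, 65K05, 37A50

**Key Words:** Newton's method, nonmonotone line search, relaxing function, order statistic, expanding map

## 1. Introduction

Consider the minimization of a smooth function $f:\mathbb R^d\to\mathbb R$ by an iteration

$$x_{k+1}=x_k+\lambda_kp_k. \tag{1.1}$$

Here $p_k$ is the Newton direction whenever the Hessian is positive definite, and $\lambda_k$ is the first of the numbers $\lambda=1,\frac12,\frac14,\dots$ for which

$$f(x_k+\lambda p_k)<R_k+\delta\lambda\nabla f(x_k)^Tp_k. \tag{1.2}$$

Armijo's rule [1] takes $R_k=f(x_k)$, which forces short steps in a narrow curved valley. Grippo, Lampariello and Lucidi [2] therefore took the largest of the last $M$ function values, and Zhang and Hager [3] a weighted arithmetic mean. Hendrata and Subramanian [4] named such choices *relaxing functions* and added the geometric mean and the median. They noted that any fixed position in the sorted list of recent values can be used, and they surmised that the best position depends on the problem.

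The convergence theorems in [2, 3, 4] and the worst-case bounds in [5, 6] show that the guarantees of the monotone rule survive relaxation. They do not measure what relaxation gains. Descent is known to be very slow in certain valleys [9], but comparisons between relaxing functions have been numerical [4, 7, 8]. We know of no earlier formula for the iteration count in terms of the relaxing function.

This paper gives such a formula, with its exact constant, for the means and for the order statistics, including the rule of [2]. It holds for stiff valleys with a one-dimensional curved floor, for long memories, and for typical starting points low on the outer wall. The count is the product of a factor determined by the valley and a factor determined by the rule. So in this regime the best position does *not* depend on the problem.

The mechanism is as follows. The iterates alternate between the floor and the wall. The base 16 logarithms of the heights on the wall follow, approximately, a fourfold covering map of the circle, and so become uniformly distributed modulo one. Every valley thus presents the same statistics to the relaxing function.

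A related logarithmic law for the local convergence of Newton's method is due to Berger and Hill [10]. Our handling of the starting point adapts the standard pairs and growth lemmas of hyperbolic dynamics [11]. The Poisson law for rare visits, and its failure at periodic points, is also known in that subject [12, 13]. We prove the versions needed here, because our map is coupled to its own history through $R_k$.

The theorem is stated in Section 2. Sections 3 and 4 describe the iterates and their dependence on the starting point. Section 5 completes the proof, and Section 6 discusses its scope.

We use the Euclidean norm and write $f_k=f(x_k)$. The letters $c,C$ denote positive constants independent of $\varepsilon$, and $A\asymp B$ means $cB\le A\le CB$. Limits refer to $\varepsilon\to0$. Proofs end with □.

## 2. Relaxing Functions and Their Effective Memory

We put $R_0=f_0$ and study the following three rules:

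$$R_{k+1}=\frac{\alpha R_k+f_{k+1}}{1+\alpha}, \tag{2.1}$$

$$R_{k+1}=(R_k^{\alpha}f_{k+1})^{1/(1+\alpha)}, \tag{2.2}$$

$$R_k=\text{the $r$-th largest of } f_{k-M+1},\dots,f_k. \tag{2.3}$$

Here $\alpha>0$, $1\le r<M$, and $f_j=f_0$ for $j<0$. As in [4],

$$f_{k+1}<R_k\ \Rightarrow\ f_{k+1}\le R_{k+1}\le R_k. \tag{2.4}$$

For (2.3) this holds because the new list has at most $r-1$ entries above $R_k$ and at least $r$ entries not below $f_{k+1}$.

Let $\xi$ be a random variable that equals $0$ with probability $\frac12$ and otherwise equals $16^{-u}$, with $u$ uniform on $(0,1)$. Put $F(y)=\Pr(\xi>1-y)$. We have

$$\mu:=\mathbb E\xi=\frac{15}{128\ln2}=0.169\ldots,\qquad \mathbb E\xi^{1/4}=\frac1{4\ln2}.$$

The *effective memory* of (2.1) and (2.2) is $\tau=\alpha/(1-\mu)$. That of (2.3) is the solution $\tau$ of

$$\int_0^MF(y/\tau)\,dy=r. \tag{2.5}$$

The integral decreases strictly from $M$ to $0$ as $\tau$ increases. Since $F=1$ on $(1,\infty)$ and $F(y)\sim y/(8\ln2)$ as $y\downarrow0$,

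$$\tau=\frac{M-r}{1-\mu}\quad\text{if } r\ge\mu M,\qquad \tau\sim\frac{M^2}{16\,r\ln2}\quad\text{if } \frac rM\to0. \tag{2.6}$$

**Algorithm 2.1.** (Generalized Armijo Algorithm in a Valley) Let

(i) $f=g+\|w\|^2/(2\varepsilon)$, where $g:\mathbb R^d\to\mathbb R$ and $w:\mathbb R^d\to\mathbb R^{d-1}$ are $C^\infty$ and $d\ge2$.

(ii) $\Gamma\subset\{w=0\}$ be a compact smooth oriented arc with unit tangent $e$, along which $Dw$ has rank $d-1$, $\nabla g^Te<0$ and $D^2w[e,e]\ne0$. For (2.2), assume also $g>0$ on $\Gamma$.

(iii) $x_0$ be the point near the first end of $\Gamma$ that has the same value of $g$ and satisfies $w(x_0)=(2\varepsilon P_0)^{1/2}\omega_0$. Here $P_0>0$, and $\omega_0$ is a fixed unit vector with $\omega_0\cdot D^2w[e,e]>0$ at that end.

(iv) $\{x_k\}$ be generated by (1.1) and (1.2), with a fixed $\delta\in(0,\frac12)$ and one of the rules (2.1)-(2.3).

The condition $D^2w[e,e]\neq0$ says that $\Gamma$ has nonzero curvature, and (iii) places $x_0$ on the outer wall at height $P_0$. Let $N$ be the first $k$ with $g(x_k)\le\min_\Gamma g$. Integrating with respect to arclength, put

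$$\Lambda=\int_\Gamma\left(\frac{\|D^2w[e,e]\|^2}{|\nabla g^Te|}\right)^{1/3}.$$

**Theorem 2.1.** (Valley Law) *There is an $h>0$, depending only on $g,w,\Gamma,\omega_0,\delta$, with the following property. Let $P_0$ have any fixed probability density on $(0,h)$. Let $\varepsilon\to0$, and let the relaxing function vary with $\varepsilon$ so that $\tau\to\infty$ and $\varepsilon\tau^6\to0$. Then $N/N^*\to1$ in probability, where*

$$N^*=\Lambda\left(\frac{32\ln^42}{\varepsilon\tau}\right)^{1/3}. \tag{2.7}$$

### 2.1. Remarks

1. Only the starting height is random. The algorithm is deterministic.

2. By (2.5), $\tau$ decreases strictly with $r$. In the regime of the theorem the maximum is therefore the best position in every valley, and for it
$$N\sim8(\ln2)^{5/3}\Lambda\,\varepsilon^{-1/3}M^{-2/3}.$$

3. Every position with $r\ge\mu M$ has the same $N^*$ as both means with $\alpha=M-r$. In particular the three rules proposed in [4] are asymptotically equivalent when $\alpha\sim M/2$. The median needs about $(0.15M)^{1/3}$ times as many iterations as the maximum. See Table 1.

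4. A diagonal argument gives a statement for fixed rules. For each $\eta>0$ there is a $\tau_0$ such that every fixed rule with $\tau\ge\tau_0$ satisfies $\Pr(|N/N^*-1|>\eta)\le\eta$ for all small $\varepsilon$.

5. The Rosenbrock and helical valley functions have the form (i), with $1/(2\varepsilon)$ in place of the coefficient 100. For Rosenbrock's function, on the arc whose first coordinate runs from $a$ to $b<1$,
$$\Lambda=3\cdot2^{-2/3}\left[(1-a)^{2/3}-(1-b)^{2/3}\right].$$

| Relaxing function | Leading term of $\tau$ |
|---|---|
| Arithmetic or geometric mean | $1.203\,\alpha$ |
| Median | $0.602\,M$ |
| $r$-th largest, $r\ge\mu M$ | $1.203\,(M-r)$ |
| $r$-th largest, $r=o(M)$ | $0.0902\,M^2/r$ |

Table 1: Effective memories (coefficients rounded)

## 3. The Newton Iterates in the Valley

Convergence in probability passes to countable mixtures and to absolutely continuous laws. We may therefore take $\log_{16}P_0$ uniform on a fixed unit interval below $\log_{16}h$.

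Put $t=\max_\Gamma g-g$. Then $(t,w)$ is a coordinate system near $\Gamma$, in which $\Gamma=[0,T]\times\{0\}$. Let $\Psi(t,w)$ be its inverse. At $w=0$ put $\nu(t)=D^2w[\Psi_t,\Psi_t]$ and $\kappa=\|\nu\|$, so that $\Lambda=\int_0^T\kappa^{2/3}dt$.

**Lemma 3.1.** *Let $x$ have coordinates $(t,w)$, where $w=\|w\|\omega$ and $\omega\cdot\nu(t)\ge c$. Put $P=\|w\|^2/(2\varepsilon)$ and $b=\varepsilon/\|w\|$. If $b$ and $P$ are small, then $\nabla^2f(x)$ is positive definite. For the Newton direction $p$ and $0<\lambda\le1$, the point $x+\lambda p$ has coordinates*

$$t+\lambda bA,\qquad(1-\lambda)w+\lambda b^2PE+\lambda^2b^2Q,$$

*and $\nabla f(x)^Tp=-2P-bB$. Here $A,B,E,Q$ are smooth functions of $(t,\omega,b,P,\lambda)$ that do not involve $\varepsilon$. At $b=P=0$,*

$$A=\frac1{\omega\cdot\nu},\qquad Q=\frac{\nu}{2(\omega\cdot\nu)^2}.$$

*Proof.* We have $w=2bP\omega$ and $\varepsilon=2b^2P$. Also $\varepsilon\nabla^2f=\|w\|\mathcal B+Dw^TDw$, where $\mathcal B=b\nabla^2g+\sum_i\omega_i\nabla^2w_i$. Write

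$$p=b\,[A_0\Psi_t+2P\Psi_w(bE_0-\omega)],$$

so that $Dw\,p=-w+\varepsilon E_0$. In the basis $\Psi_t,\Psi_w$, Newton's equations become

$$\mathcal B_{tt}A_0+2P\mathcal B_{tw}(bE_0-\omega)=1,\qquad E_0+\mathcal B_{wt}A_0+2P\mathcal B_{ww}(bE_0-\omega)=0.$$

At $b=P=0$ this system is triangular, with $\mathcal B_{tt}=\omega\cdot\nu>0$. Its solution is therefore smooth. The $ww$ block of $\varepsilon\nabla^2f$ is close to the identity, and its Schur complement is $\|w\|(\mathcal B_{tt}+O(\|w\|))>0$. The stated formulas follow from Taylor's theorem with integral remainder. □

We now name the quantities to be followed:

$$P_k=f_k-g(x_k),\quad H_k=R_k-g(x_k),\quad a_k=t_k-t_{k-1},\quad\sigma_k=\varepsilon^{1/4}H_k^{-3/4}.$$

Thus $P_k$ is the height of the iterate and $H_k\ge P_k$ is the height of the reference value. For even $k$ put $\theta_k=\log_{16}P_k$. For even $k\ge2$ put

$$\Phi_k(\lambda)=f(x_{k-1}+\lambda p_{k-1})-\delta\lambda\nabla f(x_{k-1})^Tp_{k-1}-g(x_{k-1}),$$

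so that (1.2) reads $\Phi_k(\lambda)<H_{k-1}$. The margin by which the test is passed is

$$u_k=\log_{16}\big(H_{k-1}/\Phi_k(\lambda_{k-1})\big).$$

Finally, let $s=M-r+1$ for (2.3) and $s=\alpha$ for the means. Note that $s\to\infty$ and $s=O(\tau)$.

**Lemma 3.2.** *Let $h$ and $\varepsilon$ be small. As long as $t_k$ stays near $[0,T]$ and $H_k=O(h)$, the following hold.*

*(a) $\sigma_k\le C/s$, $a_{k+1}>0$ and $H_{k+1}\le H_k+a_{k+1}\le(1+C\sigma_k)H_k$.*

*(b) For even $k$, $\lambda_k=1$, $P_k\asymp H_k$ and $a_{k+1}+P_{k+1}=O(\sigma_k^2H_k)$.*

*(c) For even $k\ge2$, with $e_k=H_{k-2}+\sigma_{k-1}$, we have $0<u_k\le1+O(e_k)$ and*

$$P_k=16^{-u_k}H_{k-1}(1+O(\sigma_{k-1})),\qquad a_k=\left(\frac{8\varepsilon P_k}{\kappa(t_k)^2}\right)^{1/4}(1+O(e_k)).$$

*(d) For even $k\ge2$, with $\psi=\log_{16}(32\kappa^2/\varepsilon)$,*

$$\theta_{k+2}\equiv4\theta_k+\psi(t_k)+O(e_k+e_{k+2})\pmod1.$$

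*Proof.* We use induction. Let $k$ be even and $x=x_k$, with $P\asymp H_k$ and with $\omega$ equal to $\omega_0$ or close to $\nu/\kappa$. Put $\rho=\omega\cdot\nu/\kappa$ and $\beta=b/P\asymp\sigma_k^2$. By Lemma 3.1, the full step leads to a point $x'$ with

$$t'=t+\beta PA_1,\quad w'=\beta^2P^2Q_1,\quad b'=\frac{2P}{\|Q_1\|},\quad P'=\frac{\beta^2P\|Q_1\|^2}4, \tag{3.1}$$

where $A_1=1/(\rho\kappa)$ and $Q_1=\nu/(2\rho^2\kappa^2)$ at $P=0$. This step is accepted, since

$$f(x')-\delta\nabla f(x)^Tp-g(x)=(2\delta+O(\beta))P<H_k.$$

Apply Lemma 3.1 at $x'$ with stepsize $\lambda$, and put $y=\beta^2/\lambda^3$. For small $y$ the trial point satisfies

$$t''=t'+\lambda PA_2,\quad w''=\lambda^2P^2Q_2,\quad P''=\frac{\lambda^4P^4\|Q_2\|^2}{2\varepsilon},\quad\Phi_{k+2}(\lambda)=P''(1+yA_3), \tag{3.2}$$

where $Q_2=(1-\lambda)\lambda yQ_1+\lambda^2yPE+4Q/\|Q_1\|^2$, with $E,Q$ evaluated at $x'$. All the $A_i,Q_i$ are smooth in $(t,\omega,P,\beta,\lambda,y)$. At $P=y=0$ we have $A_2=4\rho^2$ and $Q_2=8\rho^4\nu$.

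Let $\lambda_*=(\varepsilon H_{k+1})^{1/4}/P=O(\sigma_k)$. For $c\lambda_*\le\lambda\le1$ we have $y=O(\sigma_{k+1})$, and hence

$$\Phi_{k+2}(\lambda)=32\rho^8\kappa^2(\lambda/\lambda_*)^4H_{k+1}(1+O(e_{k+2})).$$

So the halving stops at some $\lambda\asymp\lambda_*$, after rejecting $2\lambda$. This gives (c) at time $k+2$. It also shows that $P_{k+2}\asymp H_{k+2}$ and that the new $\omega$ is $\nu/\kappa+O(e_{k+2})$. Since $\log_{16}\lambda^4$ is an integer, (d) follows from (3.2). The upper bounds on $H_{k+1}$ follow from (2.4).

It remains to maintain $\sigma_k\le C/s$. This means $H_k\ge H_{\min}:=c_1s^{4/3}\varepsilon^{1/3}$ for a small constant $c_1$.

For (2.3), $R_k$ is the $s$-th smallest entry of the list. If $k<s-1$, then $R_k=f_0$. Otherwise one of the $s$ smallest entries has index at most $k-s+1$, and so

$$H_k\ge t_k-t_{k-s+1}\ge cs(\varepsilon H_{\min})^{1/4}\ge H_{\min}.$$

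For either mean,

$$R_k-R_{k+1}=\frac{R_k-f_{k+1}}{1+\alpha}\,(1+O(H_k)). \tag{3.3}$$

Hence $H_{k+1}\ge(1-C/\alpha)(H_k+a_{k+1})$. For odd $k$ this gives $H_{k+2}\ge(1-C/\alpha)^2(H_k+c(\varepsilon H_k)^{1/4})$. The bound $H_k\ge2H_{\min}$ therefore persists at odd times, and $H_k\ge H_{\min}$ at even times. □

We may assume $M\le3s$ in (2.3). Indeed, (b) and (c) give $f_j<g(x_{j-2})\le f_i$ for odd $j\ge3$ and $i\le j-2$. The last $2s$ indices include $s$ odd ones, so entries older than $3s$ steps never affect the $s$-th smallest. A rule with $M>3s$ thus produces the same iterates as the rule with parameters $(3s,2s+1)$, which has the same $\tau$.

Put $q=r/M$ for (2.3). For the means, put $M=\lfloor\sqrt\alpha\rfloor$ and $q=M/\alpha$. In all cases

$$M\to\infty,\qquad\tau\asymp M/q,\qquad q\ge c\tau^{-1/2},\qquad M\sigma_k\le C.$$

By passing to subsequences we assume that the type of rule is fixed, that $q$ converges, and that $r$ is constant or tends to infinity. We call the rule *extreme* if it is (2.3) and $q\to0$. Time lags such as $M/2$ are rounded down to even integers where needed.

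If $P_j/H$ were distributed like $\xi$, then by Lemma 3.2 the mean advance per iteration would be

$$v(H)=\frac{(8\varepsilon H/\kappa^2)^{1/4}}{4\ln2}.$$

Define $H^*(t)$ by $H^*=\tau v(H^*)$, and put $X_k=H_k/H^*(t_k)$. Then

$$H^*=\left(\frac{\varepsilon\tau^4}{32\kappa^2\ln^42}\right)^{1/3},\qquad v(H)=\frac H\tau\left(\frac H{H^*}\right)^{-3/4},\qquad N^*=\int_0^T\frac{\tau\,dt}{H^*}. \tag{3.4}$$

The hypothesis $\varepsilon\tau^6\to0$ gives

$$H^*+\tau^{-1}+M\varepsilon^{1/4}=o(q),\qquad H^*\ln(1/\varepsilon)\to0. \tag{3.5}$$

In particular $t$, $\psi$ and $\ln H^*$ change by $o(q)$ in $O(M)$ steps. Since $\sigma_k\asymp X_k^{-3/4}/\tau$, for each fixed $K\geq0$ we have

$$\ln X_j\le\max\{\ln X_k,-K\}+O(q),\qquad k\le j\le k+O(M). \tag{3.6}$$

If the rule is not extreme, then $s\asymp\tau$, and so $X_k\ge c$.

For extreme rules we need a different lower bound. Let $R_k^-$ be the $r$-th largest $f_j$ with $k-M/2<j\le k$, and put $H_k^-=R_k^--g(x_k)$. Let $U_k$ be the $r$-th smallest $u_j$ in the same range, with $U_k=2$ if $k<M/2$. Then

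$$R_i\ge R_k^-\quad(k\le i\le k+M/2),\qquad H_k\ge H_k^-\ge16^{-U_k-C\sigma_k}H_k. \tag{3.7}$$

Only the last inequality needs proof. For even $j>0$ in the range, Lemma 3.2 gives $P_j\ge16^{-u_j-C\sigma_k}(R_{j-1}-g(x_j))$. Adding $t_k-t_j$ and using $R_{j-1}\ge R_k$, we get $f_j-g(x_k)\ge16^{-u_j-C\sigma_k}H_k$. For $j\le0$ we have $f_j\ge R_k$.

It follows that, for every rule, $X_k\asymp1$ implies $X_j\asymp1$ during the next $O(M)$ steps.

## 4. Dependence on the Starting Point

From now on $k$ is even. An *atom* at time $k$ is a set of values of $\theta_0$ that share the stepsizes $\lambda_0,\dots,\lambda_{k-1}$. A *piece* is a subinterval of an atom. On a piece, $V_k$ denotes the reciprocal of the length of the range of $\theta_k$. Put $\eta_0=h+1/s$.

**Lemma 4.1.** *In the range of Lemma 3.2, atoms are intervals, and the following hold on each piece.*

*(a) $d\theta_k/d\theta_{k-2}=4+O(\eta_0)$, and the conditional density of $\theta_k$ has logarithmic derivative $O(\eta_0)$.*

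*(b) $u_k$ is Lipschitz, with $-1.6\le du_k/d\theta_k\le-0.4$ almost everywhere. Hence $V_k\ge\frac13$.*

*(c) For $j\le k$, the quantities $\ln H_j$, $\ln H_j^-$ and $\ln a_j$ vary by $O(0.6^{k-j})$. Hence $t_k$ varies by $O(\varepsilon^{1/4})$.*

*Proof.* For fixed $\lambda$, the numbers $P,\beta,y$ in (3.1) and (3.2) are constant multiples of powers of $16^\theta$. So the two-step map differs by $O(\eta_0)$, in the $C^2$ norm, from

$$(\theta,t,\omega)\mapsto\big(4\theta+\psi(t)+8\log_{16}\rho+\text{const},\ t,\ \nu(t)/\kappa(t)\big).$$

Suppose the first two $\theta$-derivatives of $t$ are at most $C_1\eta_0$ in size, and those of $\omega$ at most $C_2\eta_0$. Initially they vanish. The new $\theta$ then has first derivative $4+O(\eta_0)$ and second derivative $O(\eta_0)$. With respect to the new $\theta$, the derivatives of the new $t$ and $\omega$ are at most $(C_1+C)\eta_0/3$ and $C(C_1+1)\eta_0$. The bounds persist if we choose $C_1$ large, then $C_2$ large, then $\eta_0$ small. Summing a geometric series gives the density estimate in (a).

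By (3.1) and (3.2), the base 16 logarithms of all $P_i$ and $a_i$ with $i\le k+1$ have $\theta_k$-derivatives at most $2+O(\eta_0)$ in size. The largest comes from $P_{k+1}\asymp\varepsilon P_k^{-2}$. Now

$$f_i-g(x_j)=P_i+a_{i+1}+\dots+a_j.$$

Hence $H_j$ and $H_j^-$ are nondecreasing functions of the $P_i$ and $a_i$, homogeneous of degree one. For (2.2) we include $g(x_j)$ among the variables. Monotonicity in this variable is the inequality between the geometric and harmonic means. The logarithm of such a function is 1-Lipschitz, in the maximum norm, in the logarithms of its variables. Thus

$$|d\log_{16}H_j/d\theta_k|\le2+O(\eta_0),\qquad j\le k+1,$$

and likewise for $H_j^-$.

For each dyadic $\lambda\asymp\lambda_*$, the $\theta_k$-derivative of $\log_{16}(H_{k+1}/\Phi_{k+2}(\lambda))$ therefore lies in $[-6.1,-1.9]$. So the accepted stepsize is monotone along the piece, the new atoms are intervals, and (b) holds. Part (c) follows from (a), (b) and the derivative bounds. □

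Call an atom at time $k$ *active* if one of its orbits has $t_j<T$ and $H_j\le2h$ for all $j\le k$. By (c) and induction, every orbit of an active atom has $H_k=O(h)$ and $t_k\le T+o(1)$. This remains true for $O(M)$ further steps. The lemmas thus apply to active atoms and to their descendants over $O(M)$ steps, and we use no others. Let $S$ be the first even time at which the atom is not active.

Given $\gamma\in(0,\frac12]$, we sometimes *mark* the descendants of a piece. This means that at each even time $j$ we also split them according to whether $u_j\le\gamma$.

**Lemma 4.2.** *Condition on a piece at time $k$, and let $j>0$ be even.*

*(a) $\mathbb EV_{k+j}\le0.9^jV_k+C$, with or without marking.*

*(b) $\Pr(u_{k+j}\le\gamma)\le C\gamma(1+0.9^jV_k)$.*

*(c) The probability that fewer than $n$ of $u_{k+2},u_{k+4},\dots,u_{k+j}$ are at most $\gamma$ does not exceed $e^{n-1-c\gamma j}+CV_ke^{-cj}$.*

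*Proof.* By Lemma 4.1 a piece has boundedly many children, and each contributes at most $0.26V_k$ to $\mathbb EV_{k+2}$. Call a piece *rich* if it has at least four children. If it is not rich, then $\mathbb EV_{k+2}\le0.78V_k$.

The marked children alternate between the two types. So on the interior children of a rich piece, marked or not, $u_{k+2}$ sweeps both $(0,\gamma)$ and $(\gamma,0.9)$. For a rich piece we therefore have $V_k\le C$ and $\Pr(u_{k+2}\le\gamma)\ge c\gamma$. This proves (a). Part (b) follows from (a) and Lemma 4.1.

For (c) use marked pieces. In the first $i$ double steps, let $Y_i$ count the rich pieces and $Z_i$ the values $u\le\gamma$. For suitable constants,

$$V_{k+2i}\,0.78^{-(i-Y_i)}C^{-Y_i}\qquad\text{and}\qquad e^{c\gamma Y_i-Z_i}$$

are supermartingales. Since $V\ge\frac13$, the first gives $\Pr(Y_{j/2}\le c'j)\le CV_ke^{-c'j}$ for a small $c'>0$. Markov's inequality applied to the second completes the proof. □

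For random variables $Z_k$, define the time average

$$\langle Z_k\rangle=\frac1{N^*}\,\mathbb E\sum_{k<S,\ k\text{ even}}Z_k.$$

Events are identified with their indicators. A family of events is *negligible* if its average tends to zero. Shifting time by $O(M)$ preserves this property.

**Lemma 4.3.** *We have $\Pr(S<N)\to0$ and $\langle X_k+X_k^{-1/2}+V_k\rangle\le C$. For extreme rules, $\langle U_k^2\rangle\le Cq^2$.*

*Proof.* All sums run over even $k<S$. For each $\varepsilon$ the time $S$ is bounded, by Lemma 3.2. Let $\bar H_k\asymp H_k$ be the supremum of $H_k$ on its atom. Since $\bar H_{k+2}\le(1+o(1))\bar H_k$, Lemma 4.2(a) with $j=2$ gives

$$\mathbb E\sum\bar H_k^pV_k\le C+C\,\mathbb E\sum\bar H_k^p,\qquad p=0,\tfrac14,1. \tag{4.1}$$

We first prove

$$\mathbb E\sum H_k\le C\tau. \tag{4.2}$$

The total decrease of $R_k$ is bounded. For the means, (3.3) gives $R_k-R_{k+1}\ge cH_k/\alpha$, and (4.2) follows.

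For (2.3) and $0<\gamma<\frac14$ we have the implication

$$R_{k+M}>R_k-\gamma H_k\ \Rightarrow\ u_j\le\gamma\text{ for at least $r$ even } j\in(k,k+M]. \tag{4.3}$$

Indeed, $r$ indices $j$ in this range have $f_j\ge R_{k+M}$. For these, $H_{j-1}\ge(1-\gamma)H_k$, and so $R_{j-1}-f_j\le\frac43\gamma H_{j-1}$. This excludes odd $j$, by Lemma 3.2(b), and it implies $u_j\le\gamma$.

Take $\gamma=cq$ with $c$ small. If $V_k\le M$, Lemma 4.2(b) bounds the conditional probability of the right side of (4.3) by $\frac12$. Thus the conditional mean of $R_k-R_{k+M}$ is at least $cq\bar H_k(1-V_k/M)$. Since $\sum(R_k-R_{k+M})\le CM$, (4.1) yields (4.2).

As $N^*\asymp\tau/H^*$, (4.2) says that $\langle X_k\rangle\le C$. If $S<N$, then $H_j$ has climbed from $h$ to $2h$ in increments $O(\varepsilon^{1/4})$, and so $\sum H_k\ge c\varepsilon^{-1/4}$. By (4.2) this has probability $O(\tau\varepsilon^{1/4})=o(1)$.

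The bound on $X_k^{-1/2}$ needs proof only for extreme rules. For $k\ge M/2$, integrating Lemma 4.2(c) over $\gamma$ gives

$$\mathbb E(U_k^2\mid\text{atom at time }k-M/4)\le Cq^2+CV_{k-M/4}\,e^{-cM}. \tag{4.4}$$

By (3.7) and Lemma 3.2, $H_{k+M/2}\ge(16^{-U_k-C/M}+cM\sigma_k)H_k$. Since $M\sigma_k\le C$,

$$H_{k+M/2}^{1/4}-H_k^{1/4}\ge cM\varepsilon^{1/4}H_k^{-1/2}-C(U_k+1/M)H_k^{1/4}.$$

The left sides sum to at most $CM$. Moreover $H_k\le CH_{k-M/4}$, and $\sum H_k^{1/4}\le C\varepsilon^{-1/4}$ because the total advance is bounded. Using (4.4) and (4.1), we obtain

$$M\varepsilon^{1/4}\,\mathbb E\sum H_k^{-1/2}\le CM+Cq\varepsilon^{-1/4}\le C'q\varepsilon^{-1/4}.$$

By (3.4) this is $\langle X_k^{-1/2}\rangle\le C$.

Hence $\langle1\rangle\le C$, and (4.1) gives $\langle V_k\rangle\le C$. The bound on $U_k$ follows from (4.4), since any $O(M)$ boundary terms contribute $O(M/N^*)=O(qH^*)=o(q^2)$. □

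Put $\hat k=k+2\lceil M^{1/4}\rceil$, and let $z_k$ be the infimum of $\ln X_k$ over the atom at time $\hat k$. By Lemma 4.1(c), $z_k=\ln X_k+o(1/M)$. Fix $K\geq3$, and call $k$ *regular* if $|z_k|\le K$ and $V_{\hat k}\le\sqrt M$. By Lemma 4.3,

$$\langle k\text{ is not regular}\rangle\le Ce^{-K/2}+o(1), \tag{4.5}$$

with $C$ independent of $K$. For regular $k$, probabilities will be conditional on the atom at time $\hat k$. All estimates are uniform over these atoms.

**Lemma 4.4.** *Let $k$ be regular and $q\le\gamma\le1$. Let $I_j$ be arcs of $\mathbb R/\mathbb Z$ of lengths $|I_j|=O(\gamma)$, fixed on the atom. Fix $p$, and let $\hat k=j_0<j_1<\dots<j_p\le k+O(M)$ be even. The probability that $\theta_{j_i}\in I_{j_i}$ for all $i=1,\dots,p$ is at most*

$$C\gamma\,(1+0.9^{j_1-j_0}\sqrt M)\prod_{i=2}^p(\gamma+0.9^{j_i-j_{i-1}}). \tag{4.6}$$

*If all the gaps $j_i-j_{i-1}$ are at least $M^{1/4}$, it equals $\prod_i|I_{j_i}|+o(\gamma^p)$.*

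*Proof.* Let $\mathcal A_i$ be the event that the first $i$ visits occur, regarded as a union of pieces at time $j_i$. Let $m_i$ be the value of $\mathbb E(V;\mathcal A_{i-1})$ at time $j_i$, before the $i$-th condition is imposed. That condition leaves boundedly many subpieces of each piece. So $\Pr(\mathcal A_i)\le C\gamma m_i$ and $\mathbb E(V;\mathcal A_i)\le Cm_i$. By Lemma 4.2(a),

$$m_{i+1}\le C(\gamma+0.9^{j_{i+1}-j_i})m_i,$$

which proves (4.6).

Now let the gaps be large, fix $n$, and consider the pieces of $\mathcal A_i$ at time $j=j_{i+1}-2n$. The same estimates give $\mathbb E(V_j;\mathcal A_i)=O(\gamma^i)$. On each piece, Lemma 3.2(d) and (3.5) give

$$\theta_{j_{i+1}}\equiv4^n\theta_j+\text{const}+o(\gamma)\pmod1.$$

The density of $\theta_j$, extended by zero, has total variation $O(V_j)$. Hence $4^n\theta_j$ falls in any given arc $I$ with probability $|I|(1+O(4^{-n}V_j))$. Enlarging and shrinking the arc by $o(\gamma)$, we find

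$$\Pr(\mathcal A_{i+1})=|I_{j_{i+1}}|\Pr(\mathcal A_i)+(O(4^{-n})+o(1))\gamma^{i+1}.$$

Since $n$ is arbitrary, the lemma follows. □

If $\gamma M\to\infty$, the cases $p=1,2$ and Chebyshev's inequality give a law of large numbers. Over any range of even $j$ in $(\hat k,k+O(M)]$,

$$\#\{j:\theta_j\in I_j\}=\sum_j|I_j|+o(\gamma M)\quad\text{in probability}. \tag{4.7}$$

Let $[H]_j$ be the largest element of $16^{\theta_j+\mathbb Z}$ not exceeding $H$. It is nondecreasing in $H$. For these $j$, Lemma 3.2(c) gives

$$[(1-o(q))H_{j-1}]_j\le P_j\le[(1+o(q))H_{j-1}]_j. \tag{4.8}$$

Let $H\asymp H^*$ be fixed on the atom. By (4.7), the numbers $[H]_j/H$ for even $j$, together with $0$ for odd $j$, are asymptotically distributed like $\xi$. Hence, with probability $1-o(1)$, for all $\hat k\le i<i'\le k+O(M)$,

$$H_j\le H\text{ on }[i,i')\ \Rightarrow\ t_{i'}-t_i\le(i'-i)\,v(H)+o(qH). \tag{4.9}$$

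The same holds with both inequalities reversed.

## 5. Proof of the Valley Law

*Proof of Theorem 2.1.* We first show that it is enough to prove

$$\{|z_k|>2\eta\}\text{ is negligible for every }\eta\in(0,1). \tag{5.1}$$

Put $\mathcal N(t)=\int_0^t\tau/H^*$. Assume (5.1). By Lemma 3.2(a), the corresponding statement for $\ln X_j$ holds at odd times as well. Apart from negligibly many $j$, (4.8) then places $P_j$ between $[e^{-3\eta}H^*]_j$ and $[e^{3\eta}H^*]_j$, to which (4.7) applies.

The exceptional times do not matter, because $\mathcal N(t_{k+M})-\mathcal N(t_k)\le CMX_k^{1/4}$ and $\langle X_k\rangle\le C$. Since $v(H^*)=H^*/\tau$ and $\eta$ is arbitrary,

$$\big\langle|\mathcal N(t_{k+M})-\mathcal N(t_k)-M|\big\rangle=o(M).$$

On the event $N\le S$, sum over even $k<N$. The increments of $\mathcal N$ add up to $\frac M2N^*(1+o(1))$, and the terms $M$ add up to $\frac M2(N+O(1))$. Hence $N/N^*\to1$ in probability.

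We turn to (5.1). Since $|z_k|\le C\ln(1/\varepsilon)$, telescoping and (3.5) give, for fixed $L$ and every 1-Lipschitz function $\varphi$,

$$\langle\varphi(z_{k+LM})-\varphi(z_k)\rangle=O(M\ln(1/\varepsilon)/N^*)=o(q). \tag{5.2}$$

In Cases 1 and 2 we shall find an $L$, depending on $\eta$ but not on $K$, such that

$$|z_{k+LM}|\le\max\{\eta,\ |z_k|-q\} \tag{5.3}$$

for all regular $k$ outside a negligible set.

This implies (5.1). To see it, take $\varphi(z)=(|z|-\eta)_+$. By (3.6) with $K=0$, and by (3.3), the bound $X_k\ge c$, or (3.7) and Lemma 4.3, according to the rule, the positive part of the increment in (5.2) has mean square $O(q^2)$. Where (5.3) holds the increment is nonpositive, and it is at most $-\eta q$ if $|z_k|>2\eta$. So (5.2), (4.5) and the Cauchy-Schwarz inequality give

$$\eta\,\langle|z_k|>2\eta\rangle\le Ce^{-K/4}+o(1),$$

and we let $K\to\infty$.

**Case 1.** *The arithmetic and geometric means.*

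Here $q\to0$, and $H_j=H_k(1+o(1))$ during $LM$ steps. Let $k$ be regular. By (3.3) and (4.7)-(4.9), with probability $1-o(1)$,

$$R_k-R_{k+LM}=\frac{LM}\alpha H_k(1-\mu+o(1)),\qquad t_{k+LM}-t_k=\frac{LM}\tau H_k(e^{-3z_k/4}+o(1)).$$

Therefore

$$z_{k+LM}-z_k=(1-\mu)Lq\,(e^{-3z_k/4}-1+o(1)),$$

which gives (5.3) for large $L$.

**Case 2.** *Order statistics with $r\to\infty$.*

Outside a negligible set,

$$|\ln X_j|\le|z_k|+Cq\quad\text{on }[\hat k,\hat k+M], \tag{5.4}$$

with $C$ independent of $K$. The upper bound on $\ln X_j$ is (3.6) with $K=0$. If $q$ has a positive limit, the lower bound follows from $X_j\ge c$. If $q\to0$, it follows from (3.7), because Lemma 4.2(c) shows that $\{U_k>Cq\}$ is negligible for a large $C$.

Let $k$ be regular, and let $y\ge\eta/2$ be bounded and fixed on the atom. We show that, except with probability $o(1)$, the bound $|\ln X_j|\le y$ on one window of $M$ steps implies $|\ln X_j|\le y-cq$ on the next. Here $c$ depends on $\eta$ but not on $K$. Starting from (5.4), boundedly many applications then give (5.3).

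By (3.5) we may treat $H^*$ as constant. Put $H=e^yH^*$, and let $H'=(1+o(q))H$ be as on the right of (4.8). Put $\xi_j=[H']_j/H'$ for even $j$ and $\xi_j=0$ for odd $j$. Suppose $H_j\le H$ for $i-M\le j<i$. By (4.8) and (4.9), each entry of the list at time $i$ satisfies

$$f_j-g(x_i)=P_j+t_i-t_j\le H\Big(\xi_j+e^{-3\eta/8}\,\frac{i-j}\tau+o(q)\Big).$$

For even $j$, the right side exceeds $(1-c_0q)H$ only when $\theta_j$ lies in a certain arc of length $O(q)$. As $qM=r\to\infty$, (4.7) shows that the number of entries exceeding $g(x_i)+(1-c_0q)H$ is at most

$$\int_0^MF\big(c_0q+e^{-3\eta/8}x/\tau\big)\,dx+o(r). \tag{5.5}$$

This holds simultaneously for all $i$ in the window. It suffices to check it on an arbitrarily fine finite grid of values of $i/M$, since the arcs grow with $i$.

For $c_0=0$ the integral is at most $(1-c)r$, by (2.5). This uses the linear behaviour of $F$ at zero if $q\to0$, and strict monotonicity in $\tau$ otherwise. The shift by $c_0q$ adds $O(c_0r)$. For a small $c_0>0$, (5.5) is therefore less than $r$, and $H_i\le(1-c_0q)H$. Induction on $i$ covers the next window.

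For the lower bound take $H=e^{-y}H^*$ and reverse the inequalities. At least

$$\int_0^MF\big(e^{3\eta/8}x/\tau-c_0q\big)\,dx-o(r)>r$$

entries exceed $g(x_i)+(1+c_0q)H$. So $H_i\ge(1+c_0q)H$, and (5.3) is proved.

**Case 3.** *Order statistics with $r$ constant.*

Now $q\asymp1/M$ and $\tau\sim M^2/(4r\ln16)$. The reference value is set by a bounded number of rare events, so we replace the law of large numbers by a Poisson limit.

Put $z_k^+=z_k$, and define $z_k^-$ in the same way from $H_k^-$. Then (5.2) also holds for $z^-$. By (3.7),

$$z_k^+-z_k^-\le C(U_k+1/M),\qquad z^-_{k+M/2}\ge z_k^--C(U_{k+M/2}+1/M). \tag{5.6}$$

We add the condition $z_k^+-z_k^-\le M^{-1/2}$ to the definition of regularity, which removes a negligible set. For regular $k$, (4.4) and Lemma 4.2(a) show that $MU_i$ has bounded conditional second moment when $k+M/2\le i\le k+O(M)$. In particular, $H_j/H_k\to1$ in probability, uniformly over $O(M)$ steps.

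*Step 1: a Poisson limit.* Choose a sign, put $z=z_k^\pm$, and let $H=e^zH^*$, with $H^*$ frozen on the atom. Let

$$\chi=\tfrac43\log_{16}(\tau/\ln2),\qquad\mathcal Z_m=\{z:\ m!\,(z/\ln16+\chi)\in\mathbb Z\}.$$

Consider a sequence of regular atoms along which $z$ converges and

$$M\operatorname{dist}(z,\mathcal Z_m)\to\infty\quad\text{for every }m. \tag{5.7}$$

For even $j>\hat k$, put $\varsigma_j=(j-\hat k)/M$. Let $y_j$ be $M/2$ times the representative of $\log_{16}H-\theta_j$ in $[-\frac12,\frac12)$. We claim that the points $(\varsigma_j,y_j)$ converge to a Poisson process of unit intensity.

By (3.4), $\log_{16}H+\psi/3=z/\ln16+\chi$. By Lemma 3.2(d), a double step multiplies $\theta+\psi/3$ by 4 modulo one, with error $o(1/M)$. If $y_j$ and $y_{j+2n}$ are both bounded, with $n$ fixed, then $(4^n-1)(z/\ln16+\chi)$ is within $O(1/M)$ of an integer. This is excluded by (5.7).

Apply Lemma 4.4 to the $p$-th factorial moment of the number of points in a finite union of bounded rectangles. Tuples whose gaps are all at least $M^{1/4}$ contribute the $p$-th power of the area, up to $o(1)$. Tuples with two visits within $2n$ steps eventually contribute nothing. By (4.6), the rest contribute $O(0.9^n)+o(1)$. So the count is asymptotically Poisson.

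The claim now follows from Kallenberg's criterion [14, Proposition 3.22]: convergence of means and void probabilities on finite unions of rectangles implies convergence to the Poisson process.

*Step 2: the drift.* Define the *depth* of a function value $\phi$ to be

$$\frac M{2\ln16}\cdot\frac{g(x_k)+H-\phi}H.$$

By (4.9), $g(x_j)$ falls by $2re^{-3z/4}+o(1)$ units of depth per unit of the time $\varsigma$. So the point $(\varsigma_j,y_j)$ represents a trial value of depth $y_j+2re^{-3z/4}\varsigma_j+o(1)$. This shear preserves the Poisson law. By (4.8), up to a margin $o(1)$, the trial value becomes $f_j$ exactly when it is deeper than $R_{j-1}$. No other new value has bounded depth.

Consider the following process, driven by a unit Poisson process of times and depths. It starts with $r$ entries of depth zero, which expire at time $\varsigma^0$. Let $D(\varsigma)$ be the $r$-th smallest depth among the current entries. A point $(\varsigma,y)$ is accepted if $y>D(\varsigma-)$, and it then remains an entry for one unit of time.

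Call the $r$ least deep entries *leaders*. The function $D$ is nondecreasing and changes only when a leader expires. If that happens at time $\varsigma$, the successor is the least deep Poisson point in $((\varsigma-1)_+,\varsigma]\times(D,\infty)$, since every such point was accepted.

The earlier choices of leaders used no point deeper than $D$. By the strong Markov property in the depth variable, for $\varsigma\ge1$ the jump of $D$ is exponential with mean one, and the successor's remaining life is uniform on $(0,1)$. Both are independent of the earlier choices. Each of the $r$ places is thus renewed $2L+O(1)$ times on average by time $L$. For $\varsigma^0\in\{\frac13,1\}$ we obtain

$$\mathbb ED(L)=2rL+O(1). \tag{5.8}$$

We compare the algorithm with this process, driven by the same points. With probability close to one, only boundedly many points matter up to time $L$. In the limit there are no ties among their depths or among their arrival and expiry times, so the margins $o(1)$ do not affect the comparison.

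For the minus sign take $\varsigma^0=\frac13$. By (3.7), the depth of $R_j$ is at most $o(1)$ until then. By induction, every point accepted by the process is accepted by the algorithm, and the depth of $R_j$ stays at most $D+o(1)$.

For the plus sign take $\varsigma^0=1$. The depth of $R_j$ is always at least $-o(1)$, and after time 1 the list contains only new values. By induction, every point accepted by the algorithm is accepted by the process, and the depth of $R_j$ stays at least $D-o(1)$.

Put $\Delta_k^\pm=M(z^\pm_{k+LM}-z_k^\pm)$. By (5.6) the negative part of $\Delta_k^-$ is uniformly integrable, and by (3.6) $\Delta_k^+$ is bounded above. Fatou's lemma, (5.8) and the first inequality of (5.6) give

$$\mathbb E\Delta_k^-\ge4rL\ln16\,(e^{-3z_k^-/4}-1)-C,\qquad\mathbb E\Delta_k^+\le4rL\ln16\,(e^{-3z_k^+/4}-1)+C$$

for small $\varepsilon$, with $C$ independent of $L$. Fix $L$ so that the first bound is at least $2$ for $z^-_k\le-\eta/2$ and the second is at most $-2$ for $z_k^+\ge\eta/2$.

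There are then constants $m$ and $W$ such that, for small $\varepsilon$ and regular $k$ with $\operatorname{dist}(z_k^\pm,\mathcal Z_m)\ge W/M$,

$$\mathbb E\Delta_k^-\ge1\ \text{ if }z_k^-\le-\eta/2,\qquad\mathbb E\Delta_k^+\le-1\ \text{ if }z_k^+\ge\eta/2. \tag{5.9}$$

Otherwise, counterexamples with $m=W\to\infty$ would form a sequence satisfying (5.7). We enlarge $m$ so that the spacing of $\mathcal Z_m$ is less than $\eta/4$.

*Step 3: the exceptional levels can be crossed.* For each $W'$ there are $L'$ and $\pi_0>0$ such that, for every regular $k$,

$$\Pr(z^-_{k+L'M}-z_k^-\ge W'/M)\ge\pi_0,\qquad\Pr(z^+_{k+2M}-z_k^+\le-W'/M)\ge\pi_0. \tag{5.10}$$

For the first bound, mark with $\gamma=1/(L'M)$ and divide the time after $\hat k$ into intervals of length $M/(8r)$. By Lemma 4.2(a), $V\le M^{3/4}$ at the start of each interval, except with probability $o(1)$. Given such a piece, Lemma 4.2(c) with $n=1$ shows that the interval contains a $u_j\le\gamma$ with probability bounded below.

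So with probability bounded below, $U_i\le\gamma$ for all $i=k+M/2,k+M,\dots,k+L'M$. Since $\sigma_i=O(M^{-2})$, (3.7) shows that $R^-$ then falls by at most $CH_k/M$ in total. Meanwhile $g$ falls by at least $cL'H_k/M$. These constants do not depend on $L'$, so a large $L'$ suffices.

For the second bound, mark with $\gamma=W''/M$ and use intervals of length $cM/W''$. By Lemma 4.2(b), given a piece with $V\le M^{3/4}$, an interval contains no $u_j\le\gamma$ with probability at least $\frac12$. So with probability bounded below there is no such $j$ in $(\hat k,\hat k+M]$. By (4.3), $R$ then falls by at least $W''H_{\hat k}/M$, while $g$ falls by $O(H_k/M)$. A large $W''$ proves (5.10).

*Step 4: the time spent away from zero.* Let $\zeta<\zeta'$ be consecutive points of $\mathcal Z_m$ in $[-K+1,-\eta/2]$, and fix $W_1\ge1$. Define a continuous $\varphi$ by $\varphi'=0$ to the left of $\zeta+W/M$ and

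$$\varphi'(z)=\min\{1,\ (M(\zeta'-z)-W)_+/W_1\}$$

from that point on. The only jump of $\varphi'$ is upward, so

$$M[\varphi(z^-_{k+LM})-\varphi(z_k^-)]\ge\varphi'(z_k^-)\Delta_k^--(\Delta_k^-)^2/(2W_1).$$

If $z_k<-K$, the left side vanishes by (3.6). Over the other times, $(\Delta_k^-)^2$ has bounded average, by (3.6), (5.6) and Lemma 4.3. The irregular times with $\varphi'(z_k^-)\ne0$ are negligible. Averaging, and using (5.2), (5.9) and the Cauchy-Schwarz inequality, we get

$$\big\langle\zeta+W/M\le z_k^-\le\zeta'-(W+W_1)/M\big\rangle\le C/W_1+o(1). \tag{5.11}$$

Since $W_1$ is arbitrary, visits of $z_k^-$ to $J=[\zeta+W/M,\ \zeta+2M^{-1/2}]$ are negligible.

Suppose $k$ is regular and $|z_k^--\zeta|\le(W+W_1)/M$. By (5.10) with $W'=2W+W_1$, and by (3.6), we have $z^-_{k+L'M}\in J$ with probability at least $\pi_0$. So these times are negligible too. These neighbourhoods and the boundedly many intervals in (5.11) cover $[-K+2,-\eta]$. Letting $W_1\to\infty$, we conclude that visits of $z_k^-$ to $[-K+2,-\eta]$ are negligible.

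The same argument applies to $-z_k^+$, using the second halves of (5.9) and (5.10). Here the landing point is within $2M^{-1/2}$ of $\zeta$ except with probability $o(1)$, by (5.6). So visits of $z_k^+$ to $[\eta,K-2]$ are negligible.

Finally, $\{z_k^+-z_k^->M^{-1/2}\}$ is negligible. Letting $K\to\infty$ and using Lemma 4.3, we obtain (5.1). This completes Case 3 and the proof. □

## 6. Concluding Remarks

The proof explains the advantage of the maximum. A mean or a median is pulled down by typical function values, and it loses a fixed fraction of its height within one memory length. The $r$-th largest of $M$ equidistributed values loses only a fraction of order $r/M$. It therefore holds its height for about $M^2/r$ steps, although it stores only $M$ values.

The gain survives when function evaluations are counted. By the proof of Lemma 3.2, the number of trials at an odd time $j$ is $\log_2\tau+O(1+|\ln X_{j-1}|+|\ln X_{j+1}|)$. By Lemma 4.3 and Theorem 2.1, the total is asymptotic in probability to $\frac12N^*\log_2\tau$.

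Theorem 2.1 is asymptotic, and it gives no exact constant for a fixed short memory such as $M=5$. It does not cover starting points high on the wall, floors of dimension greater than one, or points where the curvature or the slope vanishes. We have also filled the initial list with copies of $f_0$, which for $r=1$ is the rule of [2], whereas [4] begins the median rule with monotone steps. The surmise of [4] may well hold outside the regime treated here.

The condition $\varepsilon\tau^6\to0$ is probably not optimal. By (3.4), the equilibrium height $H^*$ reaches order one only when $\varepsilon\tau^4\asymp1$. We do not know whether (2.7) holds for all the rules in the whole range $\varepsilon\tau^4\to0$.
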